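# Self-Avoiding Dubins Paths on a Sphere: Sharp Thresholds for Long Loops, Locked Loops and U-Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a vehicle on the unit sphere whose tightest turn is a circular arc $C$ of radius $r<1$, and which may not touch its own trail until it returns to its starting point. We show that its closed circuits, or simple loops, have bounded length if and only if $r\ge\sqrt{2/3}$. For these radii, every simple loop can be deformed into a circle through simple loops obeying the curvature bound. For $1/\sqrt2<r<\sqrt{2/3}$ there are infinitely many deformation classes, and the shortest simple loop that cannot be deformed into a circle is a $CCCC$ path of length $4r\big(\pi+\arccos(r^{-2}-1)\big)$. Finally, the vehicle can return to its starting point with its heading reversed, without otherwise meeting its trail, if and only if $r\le\sqrt3/2$.

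## 1 Introduction

Two tasks motivate this article. In the first, a vehicle with a bounded turning rate lays a closed track on a sphere, and the track must not meet itself. In the second, the vehicle must come back to its starting point facing the other way, again without meeting its track earlier. For the planar vehicle of Dubins [2], the turning radius affects neither feasibility nor the existence of long tracks, since any smooth track can be enlarged until it is admissible. A sphere has no dilations. We therefore ask how long a self-avoiding circuit can be, whether it can always be deformed into a circle, and when a self-avoiding U-turn exists.

Work on the spherical vehicle has concentrated on shortest paths. Monroy-Pérez [9] treated the turning radius $r=1/\sqrt2$. Darbha et al. [1] showed that three arcs suffice for $r\le1/2$, and Kumar et al. [6] completed the abnormal case and listed the candidates for $r\le\sqrt3/2$. Two objects from [1] reappear here. One is the $CCCC$ path with equal middle angles $\pi+\phi$, whose exclusion is the main step of that paper. The other is the U-turn of its last section, for which three-arc paths are found to disappear beyond $r=\sqrt3/2$.

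Closed spherical curves have been studied under both weaker and stronger conditions than self-avoidance. When self-intersections are allowed, Saldanha and Zühlke [14], extending Little [7], proved that closed curves with curvature in a given open interval form finitely many deformation classes. Gerlach and von der Mosel [4, 5] instead prescribe a thickness, which keeps distinct strands apart and bounds the length by an area count. Curves shaped like a tennis ball seam, such as $\Gamma_-$ below, are familiar from their work. In our problem the strands may come arbitrarily close, and neither finiteness statement need hold.

The main contribution is to locate the change. For $r\ge\sqrt{2/3}$, self-avoidance alone forces thickness. Just below this radius there are loops that are not thick, of arbitrary length and in infinitely many deformation classes, and we find the shortest of them. We also show that the radius $\sqrt3/2$ observed in [1] is the exact limit for self-avoiding U-turns of any shape.

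Section 2 sets up the problem, and Section 3 states and proves the results. Section 4 gives sample values and the questions left open. Three technical proofs are in the Appendix.

## 2 Mathematical Formulation

### 2.1 Model

We use the model of [1]. A *path* is a unit speed curve $X:[0,\ell]\to S^2$ with Lipschitz tangent $T$. With $N=X\times T$, it is required to satisfy, almost everywhere,

$$X'=T,\qquad T'=-X+uN,\qquad N'=-uT,\qquad |u|\le U. \tag{1}$$

Here $U>0$ bounds the geodesic curvature. Write

$$U=\cot\rho,\qquad r=\sin\rho=\frac1{\sqrt{1+U^2}},\qquad 0<\rho<\frac\pi2 .$$

An arc with constant $u=\pm U$ lies on a circle of Euclidean radius $r$ and spherical radius $\rho$. It is denoted by $C$, or by $L_\alpha$ or $R_\alpha$ when its turning sense and angle $\alpha$ matter.

The centers of the two turning circles are $c_\pm=\cos\rho\,X\pm\sin\rho\,N$. By (1),

$$c_\pm'=(\cos\rho\mp u\sin\rho)\,T,\qquad \cos\rho\mp u\sin\rho\ge0. \tag{2}$$

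Thus, while the vehicle approaches a point, neither center recedes from it.

Distances are spherical unless written as norms. We write $D(c,t)$ for the open disc with center $c$ and radius $t$. A *segment* is a shortest great circular arc.

### 2.2 Self-avoiding problem formulation

A *loop* is a path with $X(\ell)=X(0)$ and $T(\ell)=T(0)$, extended periodically. A *Jordan path* is a path with $X(\ell)=X(0)$ that is injective on $[0,\ell)$. It is a *simple loop* if $T(\ell)=T(0)$, and a *simple U-turn* if $T(\ell)=-T(0)$.

We rescale loops to the parameter interval $[0,1]$ and give them the $C^1$ topology. A *deformation* is a continuous one-parameter family of simple loops, all with the same bound $U$. The length may vary. The admissible circles, traversed once, can all be deformed into one another. A simple loop is *free* if it can be deformed into a circle, and *locked* otherwise.

A Jordan path $\gamma$ divides the sphere into two domains $\Omega_\pm$, with $\pm N(s)$ pointing into $\Omega_\pm$ for $0<s<\ell$. Let $d$ be the distance to $\gamma$, and put

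$$K=\{c\in S^2:d(c)\ge\rho\},\qquad K_\pm=K\cap\Omega_\pm .$$

A segment from $K_+$ to $K_-$ meets $\gamma$, so

$$c\cdot c'\le\cos2\rho\qquad(c\in K_+,\ c'\in K_-). \tag{3}$$

If $c_\pm(s)\in K$ with $0<s<\ell$, then $c_\pm(s)\in K_\pm$. A simple loop is *thick* if $c_+(s),c_-(s)\in K$ for all $s$, and *thin* otherwise.

## 3 Main Results

**Theorem 3.1.** *Let $0<r<1$. The lengths of simple loops are bounded if and only if $r\ge\sqrt{2/3}$, that is, $U\le1/\sqrt2$.*

For $1/\sqrt2<r<1$, define

$$\phi=\arccos(U^2)\in(0,\pi/2),\qquad \Gamma_\pm=L_{\pi\pm\phi}R_{\pi\pm\phi}L_{\pi\pm\phi}R_{\pi\pm\phi}.$$

These paths are understood up to rotation and choice of starting point.

**Theorem 3.2.** *Let $1/\sqrt2<r<1$.*

1. *Every free loop has length at most $4r(\pi-\phi)$, with equality exactly for $\Gamma_-$.*
2. *If $r\ge\sqrt{2/3}$, every simple loop is free and thick.*
3. *If $r<\sqrt{2/3}$, the locked loops form infinitely many deformation classes. Every locked loop has length at least $4r(\pi+\phi)$, with equality exactly for $\Gamma_+$.*

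**Theorem 3.3.** *Let $0<r<1$. A simple U-turn exists if and only if $r\le\sqrt3/2$.*

The proofs proceed as follows.

- Each side of a Jordan path contains a disc of radius $\rho$, and a narrow neck of a simple loop produces two (Section 3.1).
- For $r>1/\sqrt2$, a thin loop avoids four disjoint such discs. This forces $r<\sqrt{2/3}$ (Section 3.2).
- The four centers span a tetrahedron. The numbers of times the loop crosses its edges are deformation invariants, and they take infinitely many values (Section 3.3).
- No simple loop has length strictly between those of $\Gamma_-$ and $\Gamma_+$ (Section 3.4). The minimum principle shows that the loops below this gap are free (Section 3.5).
- For $r>\sqrt3/2$, the discs on the two sides of a simple U-turn would have to overlap (Section 3.6).

### 3.1 Discs on either side of a Jordan path

We begin with two local estimates. The first is the classical chord comparison of Schwarz and Schur.

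**Lemma 3.4.** *Every path satisfies the following.*

1. *If $0<t-s<2\pi r$, then $\|X(t)-X(s)\|\ge2r\sin\frac{t-s}{2r}$, with equality only if the path is a $C$ arc on $[s,t]$.*
2. *If $|t-s|\le\pi r$, then $X(t)\notin D(c_\pm(s),\rho)$.*

The proof is in Appendix 5.1.

Let $\gamma$ be a Jordan path. A *spoke* of a point $m\notin\gamma$ is a segment from $m$ to a nearest point of $\gamma$, called its *foot*. By the triangle inequality, an interior point of a spoke has only one spoke, namely the remaining subsegment. Consequently, if a spoke of $m$ and a spoke of $m'\ne m$ meet off $\gamma$, then one of $m,m'$ is interior to the other's spoke.

Call $m$ a *neck point* if $0<d(m)<\rho$ and $m$ has at least two spokes. The next lemma is a form of the Pestov–Ionin theorem [11]. We use the halving argument presented in [12]; a spherical version for smooth curves appears in [10].

**Lemma 3.5.** *The following hold for a Jordan path, and likewise with $-$ in place of $+$.*

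1. *For $0<v<\ell$, either $c_+(v)\in K_+$, or $X(v)$ is the foot of a spoke of a neck point in $\Omega_+$.*
2. *Let $X(s)\ne X(t)$, with $0\le s<t\le\ell$, be the feet of two spokes of a neck point $m\in\Omega_+$. These spokes cut $\Omega_+$ into two domains. The domain $W$ adjacent to $X((s,t))$ meets $K$.*

*Proof.* (1) Put $m_a=\cos a\,X(v)+\sin a\,N(v)$. The discs $D(m_a,a)$ increase with $a$. Let $\tau$ be the largest $a\in[0,\rho]$ for which this disc misses $\gamma$. If $\tau=\rho$, then $c_+(v)\in K_+$.

Otherwise, for $\tau<a<\rho$ the disc contains some $X(v_a)$, and $|v_a-v|>\pi r$ by Lemma 3.4. Let $v'$ be a limit point of $v_a$ as $a\downarrow\tau$. Then $X(v')\ne X(v)$, and $X(v')$ is within distance $\tau$ of $m_\tau$. Hence $\tau>0$ and $m_\tau$ is a neck point.

(2) Call such an interval $[s,t]$ a neck interval. One of its ends, say $s$, lies in $(0,\ell)$, and the spoke there is normal to $\gamma$. Since $d(m)<\rho$, we get $X(t)\in D(c_+(s),\rho)$. So every neck interval is longer than $\pi r$.

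For $v\in(s,t)$, let $m'$ be the point supplied by (1), either $c_+(v)$ or a neck point. It has a spoke with foot $X(v)$. Suppose $m'\ne m$. Since $m$ has two spokes, it is not interior to a spoke of $m'$. Since $X(v)$ is a nearest point to $m'$, the point $m'$ is not interior to either given spoke of $m$. Thus no spoke of $m'$ meets the cut off $\gamma$. It follows that $m'\in W$ and that all feet of its spokes lie in $X([s,t])$.

If $c_+(v)\in K$ for some $v\in(s,t)$, this proves the claim. Otherwise take $v=(s+t)/2$. Whether or not $m'=m$, the point $m'$ is a neck point with a second foot in $X([s,t])$. So $[s,t]$ contains a neck interval at most half as long. Repeating this step contradicts the lower bound $\pi r$. ∎

**Corollary 3.6.** *For a Jordan path, $K_+$ and $K_-$ are nonempty. For a simple loop, if $K_+$ is connected, then $c_+(s)\in K_+$ for all $s$, and likewise for $K_-$.*

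*Proof.* The first statement follows from the two parts of Lemma 3.5. For a loop the starting point can be moved, so both domains cut off at a neck point meet $K$. The cut itself misses $K$. Hence a neck point in $\Omega_+$ disconnects $K_+$, and Lemma 3.5(1) gives the second statement. ∎

### 3.2 The four discs of a thin loop

In this subsection $\gamma$ is a simple loop and $r>1/\sqrt2$, so that $\cos2\rho=1-2r^2<0$. The first lemma says that a nearby disc avoided by the loop cannot overlap both turning discs.

**Lemma 3.7.** *If $c\in K$ and $X(s)\cdot c>0$, then $\min\{c_+(s)\cdot c,\ c_-(s)\cdot c\}\le\cos2\rho$.*

*Proof.* Reversing the loop if necessary, assume $T(s)\cdot c\ge0$. By periodicity, $T\cdot c$ has a first zero $s_1\ge s$. By (2), the functions $X\cdot c$ and $c_\pm\cdot c$ are nondecreasing on $[s,s_1]$.

At $s_1$ we have $c=\cos\delta\,X\pm\sin\delta\,N$ with $\rho\le\delta<\pi/2$. Therefore

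$$c_\mp(s)\cdot c\le c_\mp(s_1)\cdot c=\cos(\rho+\delta)\le\cos2\rho.\qquad∎$$

**Lemma 3.8.** *If a segment of length less than $\pi$ has its ends in $K$ and misses $\gamma$, then it lies in $K$. Points in different components of $K$ are at least $2\rho$ apart, and more than $2\rho$ apart if they are on the same side of $\gamma$.*

*Proof.* Suppose the minimum of $d$ on the segment is $\delta\in(0,\rho)$. It is attained at an interior point $m$. Let $X(s)$ be a nearest point of $\gamma$ to $m$. After reversing the loop if necessary, $m=\cos\delta\,X(s)+\sin\delta\,N(s)$.

The point $m$ is also nearest to $X(s)$ on the segment, so the direction of the segment at $m$ is $\pm T(s)$. One end is therefore $c=\cos a\,m\pm\sin a\,T(s)$ with $0<a<\pi/2$. Then $X(s)\cdot c>0$, and

$$c_\pm(s)\cdot c=\cos a\,\cos(\rho\mp\delta)>\cos2\rho,$$

because both $\cos(\rho\mp\delta)$ and $0$ exceed $\cos2\rho$. This contradicts Lemma 3.7.

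A segment shorter than $2\rho$ with ends in $K$ misses $\gamma$, so its ends lie in one component. A segment of length $2\rho$ with ends in $K$ can meet $\gamma$ only at its midpoint, and only orthogonally. In that case its ends are on opposite sides. ∎

**Lemma 3.9.**

1. *If $\gamma$ is thick, then $K_+$ and $K_-$ are convex and $\ell<4\pi r$.*
2. *If $\gamma$ is thin, then $K$ has exactly four components and $r<\sqrt{2/3}$.*

*Proof.* Suppose first that $c_+(s)\in K$ for all $s$, and put

$$Q=\{c\in S^2:\ c\cdot c_+(s)\le\cos2\rho\ \text{ for all }s\}.$$

This is an intersection of closed discs of radius $\pi-2\rho<\pi/2$, so it is convex. We have $K_-\subset Q$ by (3), and $Q\subset K$ by the triangle inequality. Since $Q$ is connected and $K_-$ is nonempty, $Q=K_-$. Corollary 3.6 now shows that $\gamma$ is thick. The same reasoning applies with the signs exchanged.

(1) Convexity has just been proved. The length bound is the tube area count used in [4, 5]. The map $(s,t)\mapsto\cos t\,X(s)+\sin t\,N(s)$, for $s\in[0,\ell)$ and $|t|<\rho$, is injective because interior points of spokes have unique feet. Its Jacobian is $\cos t-u\sin t>0$, so its image has area $2r\ell$. Hence $\ell\le2\pi/r<4\pi r$.

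(2) By the first paragraph and Corollary 3.6, neither $K_+$ nor $K_-$ is connected. Points from different components have negative inner products by Lemma 3.8, and at most four vectors in $\mathbb R^3$ can have pairwise negative inner products. So there are exactly two components on each side. Choosing a point $c_i$ in each and using Lemma 3.8 again,

$$0\le\|c_1+c_2+c_3+c_4\|^2<4+12\cos2\rho=16-24r^2.\qquad∎$$

### 3.3 Crossing numbers and long loops

Let $r>1/\sqrt2$ and let $\gamma$ be thin. Choose one point $c_i$ in each component of $K$. No two are antipodal, since both have negative inner product with a third. We call the six segments $c_ic_j$ the *edges*. Each edge meets $\gamma$ by Lemma 3.8.

Let $\nu(\gamma)$ be the unordered list of the six numbers of intersections of $\gamma$ with the edges.

**Lemma 3.10.** *Let $r>1/\sqrt2$. The thin loops form an open and closed subset of the simple loops. On this subset, $\nu$ is finite, independent of the chosen points, and locally constant.*

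*Proof.* Suppose $X(s)$ lies on an edge. The nearer end $c_i$ satisfies $X(s)\cdot c_i>0$. If $\gamma$ were tangent to the edge there, then $N(s)\cdot c_i=0$, so both $c_\pm(s)\cdot c_i$ would be positive. This contradicts Lemma 3.7.

Thus $\gamma$ is transverse to all edges and avoids their ends. The intersection numbers are therefore finite and unchanged by small perturbations of $\gamma$ and the $c_i$. Since each $c_i$ ranges over a connected set, they do not depend on its choice.

Thickness is a closed condition, since it reads $c_\pm(s)\cdot X(t)\le\cos\rho$ for all $s,t$. Now let thin loops $\gamma_n$ converge to a simple loop $\gamma$. Along a subsequence, their chosen points converge to points $c_1,\dots,c_4\in K(\gamma)$. These are pairwise at least $2\rho$ apart, and all six segments between them meet $\gamma$. Two of them lie on the same side, so $\gamma$ is thin by Lemma 3.9(1).

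Every component of $K(\gamma)$ contains one of the $c_i$, since otherwise there would be five vectors with pairwise negative inner products. Hence $\nu(\gamma_n)=\nu(\gamma)$ far along the subsequence. As this applies to every subsequence, $\nu$ is locally constant. ∎

To realize many values of $\nu$, we start from the simple closed geodesics of a regular tetrahedron (see [3]).

**Lemma 3.11.** *Let $0<r<\sqrt{2/3}$, and let $p,q$ be coprime positive integers. There is a simple loop $\gamma_{p,q}$ of length at least $\frac{8\pi r}3(p+q)$. If also $r>1/\sqrt2$, it is thin and*

$$\nu(\gamma_{p,q})=(p,\,p,\,q,\,q,\,p+q,\,p+q).$$

*Proof.* Triangulate the plane by the lines on which $x$, $y$ or $x+y$ is an integer. Its quotient by the maps $z\mapsto\pm z+2w$, $w\in\mathbb Z^2$, is the surface of a tetrahedron. Each of the three families of lines covers two opposite edges, according to the parity of the integer.

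Take a line of direction $(p,q)$ that misses $\mathbb Z^2$. Its images under the group are parallel to it, and its stabilizer is generated by the translation $2(p,q)$. It therefore projects to a simple closed curve crossing the six edges $p,p,q,q,p+q,p+q$ times. Each of its $4(p+q)$ pieces cuts off one corner of a face.

Transfer this curve to the regular spherical tetrahedron. Its face angles are $2\pi/3$, and its edges have length $2\rho_0$, where $\sin\rho_0=\sqrt{2/3}$. Thus $\rho_0>\rho$. Slide the crossing points on each edge, keeping them distinct and in order, to within $\epsilon<\rho_0-\rho$ of the midpoint.

Fix a smooth function $\chi:[0,2\pi/3]\to[0,1]$ equal to $0$ near the left end and $1$ near the right end. Suppose a piece cuts off the vertex $v$, and its ends are now at distances $t_0,t_1$ from $v$. In polar coordinates $(t,\alpha)$ about $v$, replace it by

$$t=(1-\chi(\alpha))\,t_0+\chi(\alpha)\,t_1,\qquad0\le\alpha\le2\pi/3 .$$

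The new pieces meet the edges orthogonally, so they join with continuous tangent. As $\epsilon\to0$, they converge in $C^2$ to circular arcs of curvature $\cot\rho_0<U$. For small $\epsilon$ they therefore form a loop. Each piece has length at least $2\pi r/3$.

To check simplicity, consider two pieces in one face.

- If they cut off the same vertex, their ends occur in the same order on both edges. The two graphs are then disjoint.
- If they cut off different vertices $v,v'$, their limiting arcs meet only at the midpoint of $vv'$. For small $\epsilon$, they could meet only near that point. There they are arcs of circles about $v$ and $v'$, with radii $t$ and $t'$. The original pieces were disjoint, so the order of the ends on $vv'$ gives $t+t'<2\rho_0$. These circles are disjoint.

Finally, the four vertices lie in $K$ and all six edges are crossed. If $r>1/\sqrt2$, then, as in the proof of Lemma 3.10, the loop is thin and the vertices represent the four components of $K$. ∎

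### 3.4 A gap bounded by two $CCCC$ paths

The next lemma is a degree argument of the kind used for inscribed quadrilaterals, as in [8]. We claim no novelty for it.

**Lemma 3.12.** *For every simple loop there is an $s$ such that the points $X(s+j\ell/4)$, $j=0,1,2,3$, lie on a circle in this cyclic order.*

*Proof.* Project stereographically from a point off the loop to obtain a curve $z(s)\in\mathbb C$. Put $z_j=z(s+j\ell/4)$ and

$$\lambda(s)=\frac{(z_0-z_1)(z_2-z_3)}{(z_0-z_2)(z_1-z_3)}\in\mathbb C\setminus\{0,1\}.$$

The four points are concyclic in the stated order exactly when $0<\lambda<1$. Direct expansion gives $\lambda(s+\ell/4)=1-\lambda(s)$.

Since $z$ is injective on a period, the winding number of $s\mapsto z(s+h)-z(s)$ about $0$ is the same for all $h\in(0,\ell)$. So $\lambda$ has winding number $0$ about $0$. If $\lambda$ avoided $[0,1]$, its winding number about $1/2$ would also be $0$.

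However, $\lambda-\frac12$ changes sign under the shift by $\ell/4$. Its argument therefore changes by the same odd multiple of $\pi$ on each quarter of the period, and its winding number is nonzero. This is a contradiction. ∎

**Lemma 3.13.** *Let $r>1/\sqrt2$. A simple loop with $4r(\pi-\phi)\le\ell\le4r(\pi+\phi)$ is $\Gamma_-$ or $\Gamma_+$.*

*Proof.* We have $\cos^2(\phi/2)=(1+U^2)/2=1/(2r^2)$. By Lemma 3.4, each side of the quadrilateral in Lemma 3.12 has Euclidean length at least

$$2r\sin\frac{\ell}{8r}\ \ge\ 2r\cos\frac\phi2=\sqrt2 .$$

Its circumradius is at most $1$, and its four central angles sum to $2\pi$. It must therefore be a square on a great circle, and equality holds throughout. So $\ell=4r(\pi\pm\phi)$, and each quarter of the loop is a $C$ arc.

Two consecutive arcs of the same sense would lie on one circle of radius $r<1$ through three vertices of the square, which is impossible. Hence the senses alternate. ∎

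**Lemma 3.14.** *The path $\Gamma_-$ is a simple loop for $1/\sqrt2<r<1$. The path $\Gamma_+$ is a simple loop for $1/\sqrt2<r<\sqrt{2/3}$.*

The proof is in Appendix 5.2.

### 3.5 Application of the minimum principle to short loops

Call a loop *short* if $\ell<4\pi r$. By Lemma 3.4, a path needs length at least $2\pi r$ to return to a point. Every short loop is therefore simple.

A loop is an *extremal* if there are $p_0\ge0$ and $p\in\mathbb R^3\setminus\{0\}$ such that, with $A=p\cdot X$,

$$uA=-U|A|\quad\text{a.e.},\qquad p_0+p\cdot N-U|A|\equiv0. \tag{4}$$

Pontryagin's principle [13] says that a loop minimizing length among $C^1$-nearby loops is an extremal. Indeed, the adjoint equations of this problem [1, 6] coincide with (1), so their solutions are $(p\cdot X,\,p\cdot T,\,p\cdot N)$. The Hamiltonian is $p_0+p\cdot N+uA$.

The following lemma rests on the estimate for middle arcs used in [1].

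**Lemma 3.15.** *A short extremal loop is a circle, and (4) cannot hold for it with $p_0=0$.*

*Proof.* If $A\equiv0$, the loop is a great circle and $p_0=|p\cdot N|=\|p\|>0$.

On any interval where $A\ne0$, the loop is a $C$ arc. By (1) and (4), $a=|A|$ satisfies

$$a''+a/r^2=Up_0$$

there. If $A$ never vanishes, the loop is a circle, and integration over a period gives $p_0>0$.

In the remaining case, let $(s_1,s_2)$ be a maximal interval with $A\ne0$. With $t=(s-s_1)/r$,

$$a=Up_0r^2(1-\cos t)+b\sin t,\qquad b\ge0 .$$

Hence $s_2-s_1\ge\pi r$. If $b=0$, then $p_0>0$ and the arc is a full circle, which is the whole loop by simplicity.

If $b>0$, then $a'(s_2^-)=-a'(s_1^+)\ne0$. So $A$ changes sign at $s_2$, and an arc of the opposite sense and the same length follows. The loop then consists of an even number of alternating arcs, each of length at least $\pi r$. Since it is short, there are exactly two. They lie on distinct tangent circles and yet share two distinct endpoints, which is impossible. ∎

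**Lemma 3.16.** *The path components of the space of short loops are open.*

The proof is in Appendix 5.3.

**Lemma 3.17.** *If $r>1/\sqrt2$, every short loop is free.*

*Proof.* By Lemma 3.13, the short loops are exactly the loops with $2\pi r\le\ell\le4r(\pi-\phi)$. They form a compact set by the Arzelà–Ascoli theorem. By Lemma 3.16, each of its path components is both open and compact.

The length attains a minimum on each component, and this is a local minimum among all loops. The minimizer is a circle by Lemma 3.15. ∎

**Proof of Theorem 3.2.** Thick loops are short by Lemma 3.9, and short loops are free by Lemma 3.17. Circles are thick, so free loops are thick by Lemma 3.10. Thus

$$\text{thick}\iff\text{short}\iff\text{free}.$$

Lemmas 3.13 and 3.14 now give both length bounds and their equality cases. Part (2) follows from Lemma 3.9(2). For $r<\sqrt{2/3}$, the loops $\gamma_{1,q}$, $q\ge1$, of Lemma 3.11 are locked. They lie in different deformation classes by Lemma 3.10. ∎

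**Proof of Theorem 3.1.** For $r\ge\sqrt{2/3}$, use parts (1) and (2) of Theorem 3.2. For $r<\sqrt{2/3}$, use Lemma 3.11. ∎

### 3.6 Simple U-turns

**Proof of Theorem 3.3.** Suppose $\rho\le\pi/3$. Then there are three mutually tangent discs of radius $\rho$, and they give the $CCC$ path considered in [1]. Their complement consists of two cusped triangles $\Delta$ and $\Delta'$.

Start at the contact point of circles 2 and 3. Follow the side of $\Delta$ on circle 2, then the side of $\Delta'$ on circle 1, then the side of $\Delta$ on circle 3. The tangent is continuous at both junctions. The path leaves and re-enters the same cusp of $\Delta$, so it is a simple U-turn.

Now suppose $\rho>\pi/3$ and that a simple U-turn exists. Put $e_\pm=\frac12X\pm\frac{\sqrt3}2N$. Since $U<1/\sqrt3$, each $e_\pm'$ is a positive multiple of $T$. Define

$$P(s)=\Big\{y\perp T(s):\ y\cdot X(s)\le\tfrac12,\ \ y\cdot e_+(s)\ge-\tfrac12,\ \ y\cdot e_-(s)\ge-\tfrac12\Big\}.$$

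This is the flat equilateral triangle with vertices $-X,e_+,e_-$. By bilinearity, any two of its points have inner product at least $-\frac12$. Since $N(\ell)=-N(0)$, we have $P(\ell)=P(0)$.

Fix $c\in K$, so that $X\cdot c\le\cos\rho<\frac12$ along the path. Let $Z$ be the closed set of $s\in[0,\ell]$ for which the orthogonal projection of $c$ onto $T(s)^\perp$ lies in $P(s)$. The function $N\cdot c$ has a zero, and every such zero belongs to $Z$. Moreover, starting in $Z$ and moving in a direction in which $X\cdot c$ increases, one stays in $Z$, because $e_\pm\cdot c$ increase too.

Let $s_*$ maximize $X\cdot c$ on $Z$. If $T(s_*)\cdot c=0$, then $c$ is a unit vector in $P(s_*)$ with $X(s_*)\cdot c<\frac12$, so $c=-X(s_*)$. But then $X\cdot c$ increases strictly as $s$ leaves $s_*$, contradicting maximality.

Hence either $T(s_*)\cdot c>0$ and $s_*=\ell$, or $T(s_*)\cdot c<0$ and $s_*=0$. In both cases $T(0)\cdot c<0$, and $c$ projects into $P(0)$.

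It follows that $c\cdot c'>-\frac12$ for all $c,c'\in K$. By Corollary 3.6 we may choose $c\in K_+$ and $c'\in K_-$. Then (3) gives $c\cdot c'\le\cos2\rho<-\frac12$, a contradiction. ∎

## 4 Results and Conclusions

The table evaluates the theorems at several radii. A great circle has length $6.283$.

| $r$ | Longest free loop | Shortest locked loop | Deformation classes | Simple U-turn |
|---|---|---|---|---|
| $0.75$ | $7.386$ | $11.464$ | infinitely many | yes |
| $0.80$ | $6.938$ | $13.168$ | infinitely many | yes |
| $\sqrt{2/3}$ | $6.840$ | none | one | yes |
| $\sqrt3/2$ | $6.619$ | none | one | yes |
| $>\sqrt3/2$ | $4r(\pi-\phi)$ | none | one | no |

The transition at $r=\sqrt{2/3}$ is abrupt. A simple closed curve whose geodesic curvature is at most $1/\sqrt2$ in absolute value is less than $9\%$ longer than a great circle. Any larger curvature bound admits arbitrarily long ones.

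Both thresholds are packing radii. Three disjoint open turning discs fit on the sphere exactly when $r\le\sqrt3/2$, and four exactly when $r\le\sqrt{2/3}$. Darbha et al. [1] suggested that paths with more arcs may accomplish the U-turn beyond $\sqrt3/2$. By Theorem 3.3, every such path meets its own trail before it ends.

Two questions remain open here. We have not determined the deformation classes for $r\le1/\sqrt2$. For $1/\sqrt2<r<\sqrt{2/3}$, we have not decided whether the isotopy class of a loop relative to its four discs determines its deformation class.

## 5 Appendix

### 5.1 Proof of Lemma 3.4

Since $\|T'\|=\sqrt{1+u^2}\le1/r$,

$$T(v)\cdot T(w)\ge\cos\frac{w-v}r\qquad(|w-v|\le\pi r). \tag{5}$$

(1) Put $v=(s+t)/2$ and $h=(t-s)/2<\pi r$. Integrating (5) in $w$ gives

$$(X(t)-X(s))\cdot T(v)\ge2r\sin(h/r),$$

which proves the inequality.

Equality forces equality in (5) for all $w\in[s,t]$. Each half of the curve $T$ is then a minimizing geodesic, so

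$$T(v\pm x)=\cos(x/r)\,T(v)+\sin(x/r)\,n_\pm\qquad(0\le x\le h)$$

for unit vectors $n_\pm\perp T(v)$. The component of the chord orthogonal to $T(v)$ is $r(1-\cos(h/r))(n_++n_-)$, and it must vanish. Thus $n_-=-n_+$, and the path is a circular arc of radius $r$.

(2) By reversal, assume $s<t$. For $s\le v\le t$, (5) gives

$$T(v)\cdot X(t)=\int_v^tT(v)\cdot T(w)\,dw\ge r\sin\frac{t-v}r\ge0 .$$

By (2), $c_\pm(s)\cdot X(t)\le c_\pm(t)\cdot X(t)=\cos\rho$. ∎

### 5.2 Proof of Lemma 3.14

Put $b=\sqrt{2-2r^2}$ and $h=\sqrt{2r^2-1}$. Consider the circles of spherical radius $\rho$ with centers

$$(b,0,h),\qquad(0,b,-h),\qquad(-b,0,h),\qquad(0,-b,-h).$$

The isometry $(x,y,z)\mapsto(-y,x,-z)$ permutes them cyclically. Consecutive centers have inner product $-h^2=\cos2\rho$, so consecutive circles are tangent. The contact points are $(\pm1,\pm1,0)/\sqrt2$.

The first circle is

$$\big(b\cos\rho+rh\cos t,\ \ r\sin t,\ \ h\cos\rho-rb\cos t\big).$$

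It crosses the equator transversally at its two contact points, where $t=\pm(\pi-\phi)/2$. Its minor arc has angle $\pi-\phi$ and lies in $z\le0$. Its major arc has angle $\pi+\phi$ and lies in $z\ge0$.

Consecutive minor arcs lie in opposite hemispheres, so they join with continuous tangent and form the loop $\Gamma_-$. In the same way, the major arcs form the loop $\Gamma_+$.

Apart from the junctions, only opposite arcs could meet. The first and third arcs are mirror images in the plane $x=0$, so it suffices to show that $x>0$ on the first. On the minor arc, $x\ge1/\sqrt2$. On the major arc,

$$x\ge\sqrt2\,(1-r^2)-r\sqrt{2r^2-1}.$$

This is positive for $r^2<2/3$, because $2(1-r^2)^2-r^2(2r^2-1)=2-3r^2$. ∎

### 5.3 Proof of Lemma 3.16

Since $SO(3)$ is locally path connected, we may fix the initial frame to be the identity. Describe a path rescaled to $[0,1]$ by $w=(w_1,w_2)=(\ell,\ell u)$, in the convex set

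$$\mathcal W=\{w\in\mathbb R\times L^\infty[0,1]:\ 0<w_1<4\pi r,\ |w_2|\le Uw_1\}.$$

The frame equation is bilinear, so weak-$*$ convergence in $\mathcal W$ is equivalent to $C^1$ convergence of the paths. We use this topology.

Let $w^0$ be a short loop. For $w$ near $w^0$, let $E(w)\in\mathbb R^3$ be the logarithm of the final frame, so that loops are the zeros of $E$. The angular velocity of the frame is $w_1N+w_2X$, and hence

$$dE_{w^0}(\delta w)=\int_0^1(\delta w_1\,N+\delta w_2\,X)\,dt .$$

We claim that $0$ is interior to the convex set $dE_{w^0}(\mathcal W-w^0)$. If not, some $p\ne0$ satisfies $p\cdot dE_{w^0}\ge0$ on $\mathcal W-w^0$. Put $A=p\cdot X$.

Variations with $\delta w_1=0$ give $uA=-U|A|$ almost everywhere. The variations $\pm\epsilon w^0$ then give $\int(p\cdot N-U|A|)\,dt=0$. This Lipschitz integrand is constant: its derivative vanishes where $A\ne0$ by (1), and almost everywhere on $\{A=0\}$ because $p\cdot T=0$ almost everywhere on that set. Thus (4) holds with $p_0=0$, contrary to Lemma 3.15. This proves the claim.

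We can therefore choose $w^1,\dots,w^4\in\mathcal W$ such that the vectors $y_i=dE_{w^0}(w^i-w^0)$ sum to zero and $y_1,y_2,y_3$ are independent. For small $a\in\mathbb R^4$, put

$$F(w,a)=E\Big(w+\sum_{i=1}^4a_i(w^i-w)\Big),$$

where the frame equation defines $E$ also outside $\mathcal W$. Both $F$ and $\partial_aF$ are jointly continuous.

By the implicit function theorem with parameters, $F=0$ is solved near $(w^0,0)$ by continuous functions $a_i=g_i(w,a_4)$, $i=1,2,3$. Their derivatives in $a_4$ are continuous and equal $1$ at $(w^0,0)$. Choose $\epsilon>0$ and a convex neighborhood $V$ of $w^0$ in $\mathcal W$ such that these derivatives are positive, and $\sum|a_i|<1$, on $V\times[0,\epsilon]$. After shrinking $V$, we also have $g_i(w,\epsilon)>0$ on $V$.

Let $w\in V$ be a loop, so that $g_i(w,0)=0$. First raise $a_4$ from $0$ to $\epsilon$ with $w$ fixed. Next move $w$ linearly to $w^0$. Finally lower $a_4$ to $0$. Throughout, all $a_i$ are nonnegative, so the argument of $E$ is a convex combination of points of $\mathcal W$. This gives a continuous family of short loops from $w$ to $w^0$. ∎
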